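# Lossy Asymptotic Equipartition for Supercritical Networked Data Structures Breaks Down at Depth of Order log log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression of a sparse coloured random graph whose mean matrix is primitive with growth rate $\lambda>1$. The distortion is the fraction of vertices whose depth-$r$ neighbourhood is reproduced incorrectly, where $r\to\infty$. Fix a positive distortion level below the density of the giant component. We prove that the lossy Asymptotic Equipartition Property holds if $r$ is smaller than $\log\log n/\log\lambda$ by a large constant, and fails if $r$ is larger by a large constant. Below this window the rate is an integral of the quantile function of the Kesten–Stigum limit. Far above it the rate is an explicit non-convex function with a jump. Inside the window we determine the rate at zero distortion.

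## 1. Introduction

Let a network $x$ on $n$ labelled vertices be drawn from a law $P_n$, and suppose that it must be replaced by a codeword within distortion $d$. The lossy Asymptotic Equipartition Property (AEP) says that the chance of a random codeword being this close has the exponent predicted by a minimum of relative entropies; see Dembo and Kontoyiannis [5]. Doku-Amponsah [8] formulated this property for coloured random graphs. His distortion compares, vertex by vertex, the colour of the vertex and the colours of its neighbours. The resulting cost is of order $n$, although the graph itself carries order $n\log n$ nats [7].

We ask how far from each vertex the distortion may look before the lossy AEP stops being true. Among depths tending to infinity, the answer is $\log\log n/\log\lambda+O(1)$, under the assumptions stated in the abstract. Below this depth it is optimal, to first order, to describe the cheapest neighbourhoods one at a time. Far above it the cost is $(\eta-d+o(1))\,n\log n$ for $0<d<\zeta$, and $o(n\log n)$ for $d>\zeta$. Here $\zeta n$ and $\eta n$ are the asymptotic numbers of vertices and edges of the giant component. Thus reproducing any positive fraction of the giant component costs at least $(\eta-\zeta)n\log n$. The relative entropy formula misses this jump and gives the convex envelope instead.

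The closest earlier work concerns either fixed or much larger depth. Bordenave and Caputo [2] count graphs with prescribed neighbourhoods of fixed depth by matching typed half-edges, and Delgosha and Anantharam [4] develop lossless codes in that framework. We use the same matching idea. Stamm et al. [13] sample from the graphs that share all depth-$r$ neighbourhood trees with a given graph; these form our ball of radius zero. Ding, Jiang and Ma [6] find the depth, of order $\log n$, at which the neighbourhoods determine a sparse Erdős–Rényi graph up to isomorphism. We know of no earlier rate–distortion theorem for neighbourhoods of growing depth.

Three further ideas come from information theory. Discarding the most informative symbols is the cutoff principle of Kostina, Polyanskiy and Verdú [10]. Charging separately for structure and labels follows Choi and Szpankowski [3]. That expected-distortion formulas need not govern general sources is classical; see [14].

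We illustrate the result on a two-colour metabolic network, the example considered in [8].

Section 2 states the main result, Theorem 2.1, and gives the example. Section 3 states the upper and lower bounds behind it, Theorems 3.1 and 3.2, and proves three lemmas on the random graph. Section 4 proves the theorems. No result of [8] is used in the proofs.

## 2. Generalized AEP for Deep Neighbourhoods

### 2.1 Main Result

Fix a finite alphabet $\mathcal X$, a strictly positive probability vector $\sigma$ on $\mathcal X$, and a symmetric non-negative matrix $\pi$. Put $M(a,b)=\pi(a,b)/\sigma(a)$. **Throughout, $M$ is primitive, with Perron eigenvalue $\lambda>1$.** Let $(\sigma_n,\pi_n)=(\sigma,\pi)+O(n^{-1/2})$, with $\pi_n$ vanishing wherever $\pi$ does.

Let $\mathcal G_n$ be the set of coloured simple graphs on $V=\{1,\dots,n\}$ with empirical colour measure $\sigma_n$ and empirical pair measure $\pi_n$. Such a graph has $n\sigma_n(a)$ vertices of colour $a$, $n\pi_n(a,b)$ edges between colours $a\ne b$, and $n\pi_n(a,a)/2$ edges within colour $a$. Let $X$ have the uniform law $P_n$ on $\mathcal G_n$. Writing $m=n\|\pi_n\|/2$ for the number of edges, Stirling's formula gives
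$$\log|\mathcal G_n|=m\log n+O(n).\tag{2.1}$$

For a coloured graph $x$, let $\mathcal B^r_x(v)$ be the isomorphism class of the rooted coloured tree of non-backtracking walks of length at most $r$ from $v$. For $r=1$ this is the symbol $\mathcal B_x(v)$ of [8]. Define
$$\rho(x,y)=\frac1n\#\{v:\mathcal B^r_x(v)\neq\mathcal B^r_y(v)\},\qquad B(x,d)=\{y:\rho(x,y)\le d\}.$$
We compare three costs.

- $A_n(d)=-\log P_n(B(X,d))$.
- $C_n(d)$ is the logarithm of the least number of balls $B(y,d)$ whose union has probability at least $1/2$. The centres are arbitrary coloured graphs on $V$.
- $R_n(d)=\inf_\gamma H(\gamma\,\|\,P_n\otimes P_n)$, over laws $\gamma$ on $\mathcal G_n^2$ with first marginal $P_n$ and $\int\rho\,d\gamma\le d$.

The last is the relative entropy functional of [5], without its factor $1/n$. We say that the *lossy AEP holds* at $d$ if $A_n(d)/R_n(d)\to1$ in probability.

Let $\mathcal T$ be the Galton–Watson tree whose root colour has law $\sigma$, and in which a vertex of colour $a$ has independent Poisson$(M(a,b))$ numbers of children of each colour $b$. Let $q_a$ be its extinction probability given root colour $a$, and set
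$$\zeta=\sum_a\sigma(a)(1-q_a),\qquad \eta=\frac12\sum_{a,b}\pi(a,b)(1-q_aq_b).$$
Then $0<\zeta<1$ and $\eta>\zeta$. Indeed, with $s_a=\sum_bM(a,b)(1-q_b)>0$ we have $q_a=e^{-s_a}$. Symmetry of $\pi$ gives $\eta=\sum_a\sigma(a)s_a(1+e^{-s_a})/2$, and $s/2>\tanh(s/2)$ for $s>0$.

The *information* of a rooted coloured tree $\tau$ of depth at most $k$, with root colour $a$, is
$$\imath_k(\tau)=-\log\mathbb P\big(\mathcal T\text{ truncated at depth }k\text{ is isomorphic to }\tau\ \big|\ \text{root colour }a\big).$$
Lemma 3.3 shows that $\lambda^{-k}\imath_k(\mathcal T)$ converges to a variable $W$, which is a positive constant multiple of the Kesten–Stigum limit. Let $w(u)=\inf\{z\ge0:\mathbb P(W\le z)\ge u\}$. Let $W_a,W_b'$ be independent copies of $W$ conditioned on root colours $a,b$. Define
$$L(d)=\int_0^{1-d}w(u)\,du,\qquad \nu=\frac12\sum_{a,b}\pi(a,b)\,\mathrm{Law}\Big(\frac{W_a+W_b'}{\lambda}\Big),\qquad \Psi(t)=\int\min\{1,tz\}\,\nu(dz).$$
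Note that $L(d)>0$ exactly when $d<\zeta$, and that $\nu((0,\infty))=\eta$.

We always assume $r=r_n\to\infty$, and write
$$t_n=\lambda^{r}/\log n.$$
The index $n$ may run through any infinite set of integers; this is needed for $t_n$ to have a positive finite limit. Limits of random quantities are in probability, and "whp" means with probability tending to one.

**Theorem 2.1.**

**(i)** *Let $t_n\to t\in[0,\infty)$ and $0<d<1$. If $t\,w(1-d)\le1$, then*
$$\frac{A_n(d)}{n\lambda^r},\ \frac{C_n(d)}{n\lambda^r},\ \frac{R_n(d)}{n\lambda^r}\longrightarrow L(d).$$
*The condition is sharp: if $t\,w(1-d)>1$, then for some $c>0$ all three ratios are whp at most $L(d)-c$.*

**(ii)** *Let $t_n\to t\in(0,\infty)$. Then*
$$\frac{A_n(0)}{n\log n},\ \frac{C_n(0)}{n\log n}\longrightarrow\Psi(t).$$
*Given $\varepsilon>0$, the same ratios at any sufficiently small fixed $d>0$ are whp within $\varepsilon$ of $\Psi(t)$.*

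**(iii)** *Let $t_n\to\infty$ and $d\in(0,1)\setminus\{\zeta\}$. Then*
$$\frac{A_n(d)}{n\log n},\ \frac{C_n(d)}{n\log n}\longrightarrow\begin{cases}\eta-d,&d<\zeta,\\0,&d>\zeta,\end{cases}\qquad\text{whereas}\qquad\frac{R_n(d)}{n\log n}\longrightarrow\eta\Big(1-\frac d\zeta\Big)_+.$$

**(iv)** *For every $d\in(0,\zeta)$ there are $k_0,c>0$ with the following properties. If $r_n\le\frac{\log\log n}{\log\lambda}-k_0$, the lossy AEP holds at $d$. If $r_n\ge\frac{\log\log n}{\log\lambda}+k_0$, then $A_n(d)\ge(1+c)R_n(d)$ whp.*

By (ii) and (2.1), inside the window the number of graphs with the same depth-$r$ tree as $X$ at every vertex is $\exp\{(\|\pi\|/2-\Psi(t)+o(1))\,n\log n\}$.

Two cases remain open. For finite $t$ with $d>0$ and $t\,w(1-d)>1$ we obtain only bounds, and we do not prove that a limit exists. We also do not treat the jump point $d=\zeta$ in (iii).

### 2.2 Application

**Metabolic network.** Take equally many substrates and products, with $\pi(\mathrm{subs},\mathrm{prod})=3/4$ and $\pi(\mathrm{subs},\mathrm{subs})=\pi(\mathrm{prod},\mathrm{prod})=1/4$. Then $\lambda=2$. Both extinction probabilities equal the root $q\approx0.2032$ of $q=e^{-2(1-q)}$, so $\zeta\approx0.797$ and $\eta\approx0.959$.

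Suppose $r-\log_2\log n\to\infty$. Reproducing 20% of the neighbourhoods costs $o(n\log n)$ nats, while reproducing 21% costs about $0.169\,n\log n$. At $d=1/2$ the true cost is about $0.459\,n\log n$, and the relative entropy formula gives about $0.357\,n\log n$.

## 3. Covering Rates for the Coloured Random Graph Process

Fix a *scale* $a_n$ with $a_n/n\to\infty$.

Call $c$ an *upper rate at $d$* if, for every $\varepsilon>0$, there are sets $\mathcal F_n\subset\mathcal G_n$ with $P_n(\mathcal F_n)\to1$ which, for large $n$, split into at most $e^{(c+\varepsilon)a_n}$ cells of $\rho$-diameter at most $d$.

Call $c$ a *lower rate at $d$* if, for every $\varepsilon>0$, there are sets $\mathcal F_n$ with $P_n(\mathcal F_n)\to1$ such that, for large $n$,
$$\sup_yP_n\big(\mathcal F_n\cap B(y,d)\big)\le e^{-(c-\varepsilon)a_n}.$$
The supremum is over all coloured graphs on $V$.

In both theorems below, the scale is $n\lambda^r$ in (a) and $n\log n$ in (b) and (c).

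**Theorem 3.1.**

*(a) If $t_n\to t<\infty$ and $0<d<1$, then $L(d)$ is an upper rate at $d$. If also $t\,w(1-d)>1$, there is $c>0$ such that $L(d')-c$ is an upper rate at every $d'\in(0,d]$.*

*(b) If $t_n\to t\in(0,\infty)$, then $\Psi(t)$ is an upper rate at $0$.*

*(c) For any depths $r_n\to\infty$, $\eta-d$ is an upper rate at $d\in(0,\zeta)$, and $0$ is an upper rate at $d>\zeta$.*

**Theorem 3.2.**

*(a) If $t_n\to t<\infty$, then $L_t(d)=\int_0^{1-d}\min\{w(u),1/t\}\,du$ is a lower rate at every $d\in[0,1]$. Here $1/0=\infty$.*

*(b) If $t_n\to t\in(0,\infty)$ and $\varepsilon>0$, then $\Psi(t)-\varepsilon$ is a lower rate at every sufficiently small $d\ge0$.*

*(c) For $d\in[0,\zeta)$ and $\varepsilon>0$ there is $T$ such that $\eta-d-\varepsilon$ is a lower rate at $d$ whenever $t_n\ge T$ for all large $n$.*

The proofs use three lemmas. The first treats information as an additive functional of the tree, as is done for automorphism counts in [12].

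**Lemma 3.3.** *Given any root colour, $\lambda^{-k}\imath_k(\mathcal T)$ converges in $L^1$ to $W=hW^*$. Here $h>0$ is a constant, and $W^*$ is the limit of $\lambda^{-j}$ times the size of generation $j$. Each $W_a$ has support $[0,\infty)$, and $\mathbb P(W_a=0)=q_a$.*

*Proof.* Let $Z_j(b)$ count the vertices of colour $b$ in generation $j$, and let $\ell$ be the left Perron probability vector of $M$. The Kesten–Stigum theorem [9] applies because $M$ is primitive, $\lambda>1$, and the offspring have finite variance. It says that $\lambda^{-j}Z_j(b)\to\ell(b)W^*$ almost surely and in $L^1$, and that $W^*>0$ almost surely on survival.

Put $\Lambda(a)=\sum_bM(a,b)$. Let $\tau$ have root colour $a$ and branches $\tau_1,\dots,\tau_g$ with root colours $b_i$. Let $n_\theta$ be the number of branches in the isomorphism class $\theta$. In $\mathcal T$ the counts $n_\theta$ are independent Poisson variables, so
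$$\imath_k(\tau)=\sum_{i}\imath_{k-1}(\tau_i)+\phi_k(\tau),\qquad \phi_k(\tau)=\Lambda(a)-\sum_i\log M(a,b_i)+\sum_\theta\log n_\theta!\,.\tag{3.1}$$
We have $|\phi_k|\le C(1+g)^2$ and $\imath_0=0$. Writing $\mathcal T_v$ for the subtree at $v$,
$$\lambda^{-r}\imath_r(\mathcal T)=\sum_{k=1}^r\lambda^{-r}\sum_{|v|=r-k}\phi_k(\mathcal T_v).$$
Given generation $r-k$, the inner terms are independent, with uniformly bounded variances and uniformly bounded means $c_k(b)=\mathbb E_b\phi_k$. Hence the $k$th summand tends in $L^1$ to $\lambda^{-k}\langle\ell,c_k\rangle W^*$, and its $L^1$ norm is at most $C\lambda^{-k}$. This proves convergence, with $h=\sum_k\lambda^{-k}\langle\ell,c_k\rangle$.

To see that $h>0$, put $H_r=\sum_a\ell(a)\mathbb E_a\imath_r$. By (3.1), $H_r=\lambda H_{r-1}+\langle\ell,c_r\rangle$, so $H_r=h\lambda^r+O(1)$. Now $\mathbb E_a\imath_r$ is the entropy of the truncated tree. It is at least the conditional entropy of $\sum_bZ_r(b)$ given $Z_{r-1}$. That conditional law is Poisson, with mean tending to infinity on survival. Hence $H_r\to\infty$, and $h>0$.

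Finally, $W$ equals $\lambda^{-1}$ times the sum of the corresponding limits for the children of the root. The support $\Sigma_a$ of $W_a$ therefore contains all finite sums of points from the sets $\lambda^{-1}\Sigma_b$ with $M(a,b)>0$, and is the closure of the set of these sums. In particular it is closed under addition. Each $\Sigma_b$ contains a positive point, so by iteration $\Sigma_a$ contains arbitrarily small positive points. Being closed, it equals $[0,\infty)$. ∎

For a directed edge $(v,u)$, let $\mathcal B^k(v,u)$ be the tree of non-backtracking walks of length at most $k$ that start at $u$ and whose first step is not to $v$. We use two elementary facts.

**(F1)** The branches of $\mathcal B^k(v)$ are the trees $\mathcal B^{k-1}(v,u)$ with $u\sim v$. The branches of $\mathcal B^k(v,u)$ are the trees $\mathcal B^{k-1}(u,z)$ with $z\sim u$, $z\ne v$.

**(F2)** From $\mathcal B^k(v)$ and its branch at a neighbour $u$ one can read off $\mathcal B^{k-1}(u,v)$, by deleting that branch and truncating. One can also read off $\mathcal B^{k-1}(u)$, by moving the root and truncating.

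A *site* is a vertex or a directed edge. The *type* of a vertex $v$ is $\mathcal B^r(v)$, and the type of $(v,u)$ is the pair $(\mathcal B^{r-1}(v,u),\mathcal B^{r-1}(u,v))$. The information $\imath(s)$ of a site $s$ is $\imath_r$ of its tree, or the sum of $\imath_{r-1}$ over its two trees. Let $N(s)$ be the number of sites with the same type as $s$. For an edge $e$, neither $\imath(e)$ nor $N(e)$ depends on the orientation, and sums over $e$ run over undirected edges.

Give a vertex type with root colour $a$ the weight $\mu=\sigma(a)e^{-\imath}$. Give an edge type with root colours $a,b$ the weight $\mu=\pi(a,b)e^{-\imath}$. The total masses are $1$ and $\|\pi\|$ respectively.

**Lemma 3.4.** *Suppose $r\to\infty$ and $\lambda^r=O(\log n)$.*

*(a) For any deterministic sets $\mathcal A_n$ of types, the number of sites of $X$ with type in $\mathcal A_n$ is $n\mu(\mathcal A_n)+o(n)$. In particular, weakly in probability,*
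$$\frac1n\sum_v\delta_{\lambda^{-r}\imath(v)}\to\mathrm{Law}(W),\qquad\frac1n\sum_e\delta_{\lambda^{-r}\imath(e)}\to\nu.$$

*(b) Whp all but $o(n)$ sites satisfy*
$$\log\frac n{N(s)}\ge\min\{\imath(s)-r,\ (1-o(1))\log n\}.$$

*Proof.* We treat the two kinds of site separately, by the same argument. The *interior* of a vertex site consists of the vertices at distance less than $r$ from it. The interior of an edge site consists of those at distance less than $r-1$ from one of its endpoints. The *patch* of a site consists of its interior and all edges meeting the interior. Call a site *regular* if its patch is a tree with at most $n^{1/10}$ vertices. The patch is then a copy of the type, where the two trees of an edge type are joined at their roots.

Let $Y(\tau)$ count regular sites of type $\tau$. Let $Y(\tau,\tau')$ count ordered pairs of regular sites of types $\tau,\tau'$ with disjoint patches. We claim that, uniformly over types with at most $n^{1/10}$ vertices,
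$$\mathbb EY(\tau)=(1+o(1))\,n\mu(\tau),\qquad\mathbb EY(\tau,\tau')=(1+o(1))\,n^2\mu(\tau)\mu(\tau').\tag{3.2}$$
Write $a_z$ for the colour of $z$. Iterating (3.1) gives
$$\mu(\tau)=\frac1{|\mathrm{Aut}\,\tau|}\prod_{z\in\tau}\sigma(a_z)\prod_{zz'\in E(\tau)}\frac{\pi(a_z,a_{z'})}{\sigma(a_z)\sigma(a_{z'})}\prod_{z\text{ interior}}e^{-\Lambda(a_z)},\tag{3.3}$$
where automorphisms preserve colours and fix the roots.

Condition on the colouring of $X$. There are $(1+o(1))\prod_zn\sigma(a_z)$ colour-preserving injections of $\tau$ into $V$. Such an injection gives a patch exactly when its edges are present and all other pairs meeting its interior are absent. Consider a pair of colours with $N_0=\Theta(n^2)$ possible edges, of which $m_0=\Theta(n)$ are present. The probability that $i$ given pairs are present and $j$ others are absent is
$$\frac{(m_0)_i\,(N_0-m_0)_j}{(N_0)_{i+j}}=(1+o(1))\Big(\frac{m_0}{N_0}\Big)^ie^{-jm_0/N_0},$$
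uniformly for $i\le2n^{1/10}$ and $j\le2n^{11/10}$, where $(\cdot)_i$ denotes a falling factorial. Moreover,
$$\frac{m_0}{N_0}=\frac{\pi(a,b)}{n\sigma(a)\sigma(b)}\big(1+O(n^{-1/2})\big).$$
Multiply over pairs of colours, divide by $|\mathrm{Aut}\,\tau|$, and compare with (3.3). This gives the first formula in (3.2). Injecting the disjoint union of $\tau$ and $\tau'$ gives the second.

Types with more than $n^{1/10}$ vertices have $\mu$-mass $O(\lambda^rn^{-1/10})=o(1)$, by Markov's inequality. Summing (3.2) therefore shows that the expected number of irregular sites is $o(n)$. Since $\mathbb P(\deg v\ge j)\le C^j/j!$, whp all degrees are at most $\log n$. On that event each patch meets at most $\Delta=(\log n)^{2r+2}=n^{o(1)}$ patches.

Let $Y$ count regular sites with type in $\mathcal A_n$, so that $Y=O(n)$. Restricted to the degree event, $Y$ has first moment $n\mu(\mathcal A_n)+o(n)$ and second moment at most $(1+o(1))n^2\mu(\mathcal A_n)^2+O(n\Delta)$. Chebyshev's inequality gives the first assertion of (a). Lemma 3.3 then gives the weak limits.

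For a regular site $s$ of type $\tau_s$, let $N'(s)$ count the regular sites of the same type whose patches avoid that of $s$. By (3.2),
$$\mathbb E\sum_{s\text{ regular}}\frac{N'(s)}{n\mu(\tau_s)}=\sum_\tau\frac{\mathbb EY(\tau,\tau)}{n\mu(\tau)}=O(n).$$
Since $r\to\infty$, whp $N'(s)\le rn\mu(\tau_s)$ for all but $o(n)$ regular sites. The types in which irregular sites form a majority account for only $o(n)$ sites. Thus all but $o(n)$ sites satisfy
$$N(s)\le2\Delta+2rn\mu(\tau_s)\le n^{o(1)}+Crn\,e^{-\imath(s)}.$$
This proves (b). ∎

We next use the stability theorem of Bollobás, Janson and Riordan [1, Theorem 3.9], in the following finite-type form. Colour the vertices with proportions tending to $\sigma$. Join pairs of colours $a,b$ independently with probability $\pi(a,b)/(n\sigma(a)\sigma(b))$, and call the graph $\hat X$.

> For every $\varepsilon>0$ there is $\theta>0$ such that whp the following holds. Every graph obtained from $\hat X$ by deleting at most $\theta n$ vertices, and then adding or deleting at most $\theta n$ edges, has a largest component of size between $(\zeta-\varepsilon)n$ and $(\zeta+\varepsilon)n$.

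We can obtain $X$ from $\hat X$ by adding or deleting uniformly chosen edges within each pair of colours. Whp this takes $o(n)$ changes, so the same statement holds for $X$.

**Lemma 3.5.** *Let $K$ be the largest component of $X$, and let $e(K)$ be its number of edges. For every $\delta\in(0,\zeta)$ there are integers $J,k$ such that whp:*

*(a) $|K|=(\zeta+o(1))n$ and $e(K)\le(\eta+\delta)n$. All but $\delta n$ of the vertices outside $K$ lie in "small trees", meaning tree components with at most $J$ vertices.*

*(b) If $S\subset K$ and $|S|\ge\delta n$, then all but $\delta n$ vertices of $K$ are within distance $k$ of $S$.*

*Moreover, there is a function $\kappa$, with $\kappa(\delta)\to0$ as $\delta\to0$, such that for each $\delta>0$, whp any set of at most $\delta n$ vertices meets at most $\kappa(\delta)n$ edges.*

*Proof.* Stability gives the size of $K$. Apply Lemma 3.4(a) at any admissible depth. For large $n$, a site lies in a small tree exactly when its type has at most $J$ vertices. The numbers of such vertices and undirected edges, divided by $n$, therefore converge. As $J\to\infty$ their limits tend to $1-\zeta$ and $\|\pi\|/2-\eta$. This proves (a). It also shows that all components other than $K$ have $o(n)$ vertices.

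Suppose (b) fails for $S$, and let $S'$ be the set of vertices of $K$ at distance greater than $k$ from $S$. One of the layers at distance $1,\dots,k$ from $S$ has at most $n/k$ vertices. Delete that layer. Each remaining component inside $K$ misses $S$ or misses $S'$. Hence every remaining component has at most $(\zeta-\delta+o(1))n$ vertices. For large $k$ this contradicts stability with $\varepsilon=\delta/2$.

By Lemma 3.4(a), the degree distribution converges to a law with mean $\|\pi\|=\lim2m/n$. Given $\varepsilon>0$, there is thus $j$ such that whp the vertices of degree above $j$ have total degree at most $\varepsilon n$. Any $\delta n$ vertices then meet at most $(\varepsilon+j\delta)n$ edges. This gives $\kappa$. ∎

## 4. Proof of Theorems 2.1, 3.1 and 3.2

We count by assigning *records* to graphs, and *lengths* to records. If $\sum e^{-\text{length}}\le e^{O(n)}$, where the sum is over distinct records, then
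$$\text{at most }e^{u+O(n)}\text{ records have length at most }u.\tag{4.1}$$
Records are built in stages, and it suffices to bound the sum at each stage given the earlier ones. We use the following lengths.

- An item with $e^{O(n)}$ possible values is *free*: it has length $0$. Each record has a bounded number of free items.
- An element of $\{1,\dots,n\}$ has length $\log n$.
- A tree $\tau$ recorded to depth $k$ has length $\imath_k(\tau)$. We have $\sum_\tau e^{-\imath_k(\tau)}=|\mathcal X|$, and each record has $O(n)$ trees.
- A set $E$ of unordered pairs from $\{1,\dots,n\}$ has length $|E|\log n$. We have $\sum_En^{-|E|}=(1+1/n)^{\binom n2}\le e^{n/2}$.

### 4.1 Proof of Theorem 3.2

**(a)** Let $\mathcal F_n$ be the set of graphs for which
$$\sum_{v\in S}\log\frac n{N(v)}\ge(L_t(d)-\varepsilon)\,n\lambda^r\quad\text{whenever }|S|\ge(1-d)n.\tag{4.2}$$
The summands are non-negative. Fix a finite $b\le1/t$. By Lemma 3.4(b), whp all but $o(n)$ vertices have a summand of at least $\lambda^r(\min\{\lambda^{-r}\imath(v),b\}-o(1))$. By Lemma 3.4(a), the smallest such sum is then at least
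$$n\lambda^r\Big(\int_0^{1-d}\min\{w(u),b\}\,du-o(1)\Big).$$
Letting $b\uparrow1/t$ shows that $P_n(\mathcal F_n)\to1$.

Both $P_n$ and $\mathcal F_n$ are invariant under relabelling. Condition on the isomorphism class of $X$, so that $X$ is a uniform relabelling of some $x\in\mathcal F_n$. Fix $y$ and a set $S$ with $|S|\ge(1-d)n$. Suppose some relabelling $x'$ of $x$ has the same vertex types as $y$ on $S$. Then the probability that $X$ does so is at most
$$\frac{\prod_{v\in S}N_{x'}(v)}{(n)_{|S|}}\le e^n\prod_{v\in S}\frac{N_{x'}(v)}n\le e^{\,n-(L_t(d)-\varepsilon)n\lambda^r},$$
by (4.2) for $x'$. If there is no such $x'$, the probability is zero. Summing over at most $2^n$ sets $S$ proves (a).

Parts (b) and (c) rest on the following count.

**Lemma 4.1.** *Fix a coloured graph $y$ on $V$ and integers $k\ge0$ and $1\le r'\le r-k$. For $x\in\mathcal G_n$ let $S=\{v:\mathcal B^r_x(v)=\mathcal B^r_y(v)\}$, and let $U$ be the set of vertices within distance $k$ of $S$ in $x$. With $N(e)$ computed in $x$ at depth $r'$, put*
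$$\Gamma(x)=\sum_{e\subset U}\log\frac n{N(e)}-|U\setminus S|\log n.$$
*Then $P_n\{\Gamma(X)\ge u\}\le e^{-u+O(n)}$, uniformly in $y$ and $u$.*

*Proof.* Apply (F2) along a shortest path from $S$. It shows that each $v\in U\setminus S$ has a counterpart $\varphi(v)\in V$ with $\mathcal B_x^{r'}(v)=\mathcal B^{r'}_y(\varphi(v))$.

Record the colouring and the sets $S$ and $U$, all free. Then record $\varphi$, with length $|U\setminus S|\log n$. Since $y$ is fixed, we now know $\mathcal B^{r'}_x(v)$ for every $v\in U$.

Give each $v\in U$ one numbered half-edge for each branch of this tree. There are at most $2m$ half-edges, and by (F2) their directed edge types are known. Record which of them belong to edges inside $U$. This is free.

Next record how these half-edges are matched. Repeatedly take the first unmatched one and name its partner, which must have the reversed type. As the length of this choice, take the logarithm of the number of half-edges of the reversed type. That number is known from the earlier stages, so each choice contributes a factor at most $1$ to $\sum e^{-\text{length}}$. It is also at most $N(e)$ for the edge $e$ being formed.

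Finally, record the set of edges not inside $U$. The complete record determines $x$, and its length is at most $m\log n-\Gamma(x)$. Now use (4.1) and (2.1). ∎

Since $N(e)\le2m$, the negative terms in the edge sum of $\Gamma$ total only $O(n)$ in absolute value.

**(b)** Take $k=0$ and $r'=r$, so that $U=S$. By Lemma 3.4(a),
$$\sum_e\min\{\imath(e),\log n\}=(\Psi(t)+o(1))\,n\log n.\tag{4.3}$$
Fix $d>0$. Let $\mathcal F_n$ consist of the graphs satisfying (4.3), Lemma 3.4(b), and the last assertion of Lemma 3.5 with $\delta=d$. For $x\in\mathcal F_n\cap B(y,d)$, at most $\kappa(d)n$ edges are not inside $S$. Hence
$$\Gamma(x)\ge(\Psi(t)-\kappa(d)-o(1))\,n\log n.$$
By Lemma 4.1, $\Psi(t)-\kappa(d)$ is a lower rate at $d$, and therefore at every smaller level. This proves (b).

**(c)** Choose $\delta<(\zeta-d)/2$ with $\kappa(2\delta)\le\varepsilon/3$, and take $J,k$ from Lemma 3.5. Choose $T_0$ with $\nu((2/T_0,\infty))>\eta-\varepsilon/3$, and set $T=\lambda^{k+1}T_0$. Let $r'$ be the least integer with $\lambda^{r'}\ge T_0\log n$. Then $t_n\ge T$ implies $r'\le r-k$.

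Apply Lemma 3.4 at depth $r'$. Whp at least $(\eta-\varepsilon/3)n$ edges satisfy both
$$\imath(e)\ge2\log n\qquad\text{and}\qquad\log\frac n{N(e)}\ge(1-o(1))\log n.$$
Call these edges *rare*. For large $n$ no rare edge lies in a small tree, because there $\imath(e)$ is bounded in terms of $J$. Let $\mathcal F_n$ consist of the graphs with these properties and those of Lemma 3.5, including the bound $\kappa(2\delta)$.

Let $x\in\mathcal F_n\cap B(y,d)$. Then $|S\cap K|\ge(\zeta-d-o(1))n\ge\delta n$. By Lemma 3.5, at most $2\delta n$ vertices lie neither in $U$ nor in a small tree. So at least $(\eta-2\varepsilon/3)n$ rare edges lie inside $U$. Also $|U\setminus S|\le dn$. For large $n$ we obtain
$$\Gamma(x)\ge(\eta-d-\varepsilon)\,n\log n,$$
and Lemma 4.1 completes the proof. ∎

### 4.2 Proof of Theorem 3.1

In each case the record determines a set of at least $(1-d)n$ vertices together with their types. Graphs with the same record thus form a cell of diameter at most $d$. By (4.1), it suffices to bound the length of the record whp.

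**(a)** Let $S$ consist of the $\lceil(1-d)n\rceil$ vertices of least information, with ties broken by label. Record $S$ and the types of its vertices. By Lemma 3.4(a), the empirical quantiles of $\lambda^{-r}\imath(v)$ converge to $w$ at its continuity points, and are whp bounded on $[0,1-d/2]$. The length is therefore
$$\sum_{v\in S}\imath(v)=(L(d)+o(1))\,n\lambda^r.$$

Now suppose $t\,w(1-d)>1$, and choose $1/t<\alpha<\beta<w(1-d)$. Call a leaf a *twin* if its neighbour is adjacent to another leaf of the same colour. For $r\ge3$ this property is determined by the type. Let $Z$ be the set of twins with $\alpha<\lambda^{-r}\imath(v)<\beta$.

Choose $a,b$ with $\pi(a,b)>0$. With positive probability the root of $\mathcal T$ has colour $a$ and exactly one child, of colour $b$, and this child has a childless child of colour $a$. Childless children contribute nothing to $W$, and by Poisson thinning they are independent of the other branches. On this event $W$ therefore has the law of $W_b/\lambda$, which charges $(\alpha,\beta)$ by Lemma 3.3. Lemmas 3.3 and 3.4(a) now give $|Z|\ge pn$ whp, for some $p>0$.

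Since $\mathbb P(W\le\beta)<1-d$, whp $Z\subset S$. The same holds for the larger set $S$ defined at any level $d'\le d$. Exchanging two twin leaves is an automorphism, so every type occurring in $Z$ occurs there at least twice.

For each vertex of $Z$ that is not the first of its type, record the label of the first one in place of the tree. The set of these vertices is a free item. The length falls by at least $\frac12pn(\alpha-1/t_n)\lambda^r$. This proves (a), with $c=\frac12p(\alpha-1/t)$.

**(b)** Call $e$ *heavy* if $\imath(e)>\log n$, and *light* otherwise. Record the colouring and the sequence of light degrees, both free. Record the set of heavy edges. For each vertex $v$, list the trees $\mathcal B^{r-1}(v,u)$ of its light edges $vu$, without naming $u$. The total length is the left side of (4.3).

We claim that the record determines $\mathcal B^j(v,u)$ for every heavy directed edge and every $j\le r-1$. For $j=0$ this tree is the colour of $u$. For $j\ge1$, (F1) says that its branches are the trees $\mathcal B^{j-1}(u,z)$ with $z\ne v$. Those from heavy edges are known by induction. Those from light edges are the truncations of the trees listed at $u$. This proves the claim. One more use of (F1) gives $\mathcal B^r(v)$ for every $v$.

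**(c)** Let $0<d<\zeta$, and apply Lemma 3.5 with $\delta<d/2$. Record the following.

1. The set $S_0$ of vertices in small trees, and their types. This is free, since each type has a bounded number of possible values.
2. A spanning tree of $K$, as an unlabelled coloured plane tree. This is free, since there are at most $4^j$ plane trees with $j$ vertices. Number its positions in depth-first order.
3. The other $e(K)-|K|+1$ edges of $K$, as pairs of positions.
4. A set $S_1\subset K$ of $\lceil(\zeta-d+2\delta)n\rceil$ vertices, which is free, and the position of each of them.

Items 2 and 3 form the standard spanning-tree description of an unlabelled graph; compare [11]. The record determines the types, at every depth, on $S_0\cup S_1$. Whp this set has at least $(1-d+\delta-o(1))n$ vertices, and the length is at most
$$\big(e(K)-|K|+1+|S_1|\big)\log n\le(\eta-d+3\delta+o(1))\,n\log n.$$
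Since $\delta$ is arbitrarily small, $\eta-d$ is an upper rate. If $d>\zeta$, take $\delta<\min\{\zeta,d-\zeta\}$ and use item 1 alone. ∎

### 4.3 Proof of Theorem 2.1

**Lemma 4.2.** *On any scale $a_n$:*

*(a) If $c\ge0$ is an upper rate at $d$, then $A_n(d)$, $C_n(d)$, and $R_n(d')$ for each $d'>d$, are at most $(c+o(1))a_n$.*

*(b) If $c$ is a lower rate at $d$, then $A_n(d)$ and $C_n(d)$ are at least $(c-o(1))a_n$.*

*(c) Let $g\ge0$ be continuous, convex and non-increasing on $[0,1]$, and suppose $g(d')$ is a lower rate at every $d'$. Then $R_n(d)\ge(g(d)-o(1))a_n$ for $0<d<1$.*

*Proof.* (a) Choosing one centre in each cell bounds $C_n(d)$. The cells of probability below $e^{-(c+2\varepsilon)a_n}$ have total probability at most $e^{-\varepsilon a_n}$. Since $B(X,d)$ contains the cell of $X$, this bounds $A_n(d)$.

For $R_n$, add $\mathcal G_n\setminus\mathcal F_n$ as one more cell, and draw $Y$ from $P_n$ conditioned on the cell of $X$. The expected distortion is at most $d+o(1)$. The relative entropy of the joint law equals the entropy of the partition, which is at most $\log(e^{(c+\varepsilon)a_n}+1)$.

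(b) A covering needs at least $(\frac12-o(1))e^{(c-\varepsilon)a_n}$ balls. By Fubini's theorem and the symmetry of $\rho$,
$$\mathbb E\big[P_n(B(X,d));\,X\in\mathcal F_n\big]\le e^{-(c-\varepsilon)a_n}.$$
Markov's inequality gives the bound on $A_n(d)$.

(c) Fix an integer $j$ with $d+1/j\le1$, and let $\bar\rho=\lceil j\rho\rceil/j$. Let $\mathcal F_n$ be the intersection of the sets given by the lower rates at $0,1/j,\dots,1$. Put $\psi(x,y)=a_n\,g(\bar\rho(x,y))\,\mathbf 1_{\mathcal F_n}(x)$. Then
$$\int e^\psi\,d(P_n\otimes P_n)\le1+(j+1)e^{\varepsilon a_n}.$$
Let $\gamma$ be admissible in the definition of $R_n(d)$. The variational inequality for relative entropy, followed by Jensen's inequality, gives
$$H(\gamma\,\|\,P_n\otimes P_n)\ge\int\psi\,d\gamma-\log\int e^\psi\,d(P_n\otimes P_n)\ge\big(g(d+1/j)-\varepsilon-o(1)\big)a_n.$$
The error is uniform in $\gamma$, because the first marginal is $P_n$. Let $\varepsilon\to0$ and $j\to\infty$. ∎

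**(i)** If $t\,w(1-d)\le1$, then $L_t(d)=L(d)$. The function $L_t$ is continuous, convex and non-increasing. So Theorem 3.2(a) and Lemma 4.2(b),(c) give the three lower bounds. Theorem 3.1(a) and Lemma 4.2(a) give the upper bounds; for $R_n(d)$, use levels increasing to $d$ and the continuity of $L$. If $t\,w(1-d)>1$, the same upper bound argument applies with $L-c$ in place of $L$, and we then halve $c$.

**(ii)** Combine Theorems 3.1(b) and 3.2(b) with Lemma 4.2(a),(b), noting that $A_n$ and $C_n$ are non-increasing in $d$.

**(iii)** The limits of $A_n$ and $C_n$ follow from Theorems 3.1(c) and 3.2(c) and Lemma 4.2(a),(b).

Let $g(d)=\eta(1-d/\zeta)_+$. Since $\eta>\zeta$, we have $g(d)\le\eta-d$ for $d<\zeta$. Also $0$ is always a lower rate. Lemma 4.2(c) therefore gives the lower bound on $R_n$.

For the upper bound, Theorem 3.1(c) gives $R_n(d_1)\le(\eta+o(1))n\log n$ for $d_1>0$, and $R_n(d_2)=o(n\log n)$ for $d_2>\zeta$. The function $R_n$ is convex, by convexity of relative entropy. Interpolating, and letting $d_1\downarrow0$ and $d_2\downarrow\zeta$, we obtain
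$$R_n(d)\le(g(d)+o(1))\,n\log n.\tag{4.4}$$
This bound holds for all depths $r_n\to\infty$.

**(iv)** Put $\varepsilon=\frac12d(\eta/\zeta-1)>0$, so that $\eta-d-\varepsilon=g(d)+\varepsilon$. Take $T$ from Theorem 3.2(c), and choose $k_0>0$ with $\lambda^{k_0}\ge\max\{T,w(1-d)\}$.

In the first case $t_n\,w(1-d)\le1$. Every subsequence then has a further subsequence to which the limits in (i) apply. Since $L(d)>0$, it follows that $A_n(d)/R_n(d)\to1$.

In the second case $t_n\ge T$, so $A_n(d)\ge(g(d)+\varepsilon-o(1))\,n\log n$. Together with (4.4), this gives $A_n(d)\ge(1+c)R_n(d)$ whp, with $c=\varepsilon/(2g(d))$. ∎
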